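\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{assSC}{Assumption SC}
\newtheorem*{assASC}{Assumption ASC}
\newtheorem{myalg}{Algorithm}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\Uad{{U_{\mathrm{ad}}}}
\def\ud{u^\dagger}
\def\pd{p^\dagger}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal error estimates for an inexact iterative Bregman method for optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative Bregman method for ill-posed optimal control problems with control constraints, when the operator is discretized and the subproblems are solved inexactly. We prove an error estimate for the last iterate whose dependence on the regularization, the tolerances and the discretization is of optimal order. It yields a necessary and sufficient condition on the tolerances for strong convergence. This condition admits non-summable tolerances, and no regularity of the solution is needed. For bang-bang solutions we obtain improved rates and bound the discretization error uniformly in the iteration index, so that no stopping rule is required. The lower bounds are proved by explicit examples.
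\end{abstract}

\section{Introduction}
This article is concerned with the problem
\begin{equation}\label{P}\tag{$\mathbf P$}
\begin{split}
\text{Minimize}&\quad \frac12\|Su-z\|_Y^2\\
\text{such that}&\quad u\in\Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\}.
\end{split}
\end{equation}
The data are a bounded measurable set $\Omega\subset\R^n$, a Hilbert space $Y$, a bounded linear operator $S:L^2(\Omega)\to Y$, a target $z\in Y$, and bounds $u_a\le u_b$ in $L^\infty(\Omega)$. A typical $S$ is the solution operator of the Poisson equation, see section \ref{sec:poisson}. The target need not be attainable, and then solutions are often bang-bang.

The proximal point method converges weakly under a summability condition on the numerical errors \cite{rockafellar}, but for general convex problems it need not converge strongly \cite{gueler}. The Bregman iteration \cite{osher,burger} replaces the proximal term by the Bregman distance $D^\lambda(u,v)=J(u)-J(v)-(\lambda,u-v)$, $\lambda\in\partial J(v)$, and computes $u_k$ from
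\begin{equation}\label{eq:sub}
\text{Minimize}\quad \frac12\|Su-z\|_Y^2+\alpha_kD^{\lambda_{k-1}}(u,u_{k-1}).
\end{equation}
P\"orner and Wachsmuth \cite{pw} applied it to \eqref{P} with $J=\frac12\|\cdot\|^2+I_\Uad$, where $I_\Uad$ is the indicator function. They proved rates under a source condition (SC) and under an active set condition (ASC) with an exponent $\kappa>0$. For constant $\alpha_k$, their bound for $\|u_k-\ud\|^2$ under ASC is $k^{-\kappa}$, $k^{-1}\log k$ or $k^{-1}$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Numerical evidence for the sharpness of the exponent in the case $\kappa\le1$ is given in \cite{poerner_sharp}.

P\"orner \cite{poerner} then replaced $S$ by an approximation $S_h$ of accuracy $\delta=\delta(h)$ and allowed a residual $\eps_k$ in the $k$-th subproblem. For constant $\alpha_k$ and bounded $\eps_k$ and $\delta$, the main result \cite[Theorems 4.1 and 4.5]{poerner} reads
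\begin{equation}\label{eq:old}
\frac1k\sum_{i=1}^k\|u_i-\ud\|^2\le c\Big(\frac1k+\frac1k\sum_{i=1}^k i^{-\kappa}+\frac1k\sum_{i=1}^k i\,\eps_i+k\delta\Big),
\end{equation}
where the sum containing $\kappa$ is absent under SC. For $\delta=0$ it gives convergence of the iterates if SC holds and $\sum k\eps_k<\infty$, and convergence of the best iterate if ASC holds and $k\eps_k\to0$. For $\delta>0$ it requires a stopping rule, and it cannot give an error bound of smaller order than $\delta^{1/4}$.

The iteration is also an augmented Lagrangian method for the possibly infeasible constraint $Su=z$. Rates for attainable data can be found in \cite{frick}. Infeasible convex problems are treated by Andrews, Carpentier and Taylor \cite{andrews}, who work with summable errors. For a Bregman proximal method with a different distance for control problems we refer to \cite{haaf}.

Our aim is to determine the true size of the three error contributions in \eqref{eq:old}. The upper bounds hold for every bounded positive sequence $(\alpha_k)_k$. For constant $\alpha_k$ the results are as follows.
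\begin{enumerate}
\item The \emph{last} iterate satisfies (Theorem \ref{thm:main})
\[
\|u_k-\ud\|^2\le c\Big(\frac1k+\frac1k\sum_{i=1}^k i^{-\kappa}+\sum_{j=1}^k\eps_j\frac{\eps_j+\dots+\eps_k}{k-j+1}+k^2\delta^2\Big).
\]
Under SC the attainable error improves from $\delta^{1/4}$ to $\delta^{1/3}$.
\item Let $\delta=0$ and $\eps_k\le1$. Every run converges strongly to the minimum norm solution, for every problem \eqref{P}, if and only if the sum containing the $\eps_j$ tends to zero (Corollary \ref{cor:conv}, Theorem \ref{thm:low_eps}). For $\eps_k=k^{-s}$ this means $s>1/2$, whereas \cite{poerner} needs SC and $s>2$.
\item For bang-bang solutions, $\eps_k\to0$ is enough and the discretization error does not grow with $k$. The regularization term improves to $k^{-1}\sqrt{\log k}$ for $\kappa=1$ and to $k^{-2\kappa/(\kappa+1)}$ for $\kappa>1$ (section \ref{sec:bb}).
\item All terms in the first item, and the regularization and discretization terms in the third, are of optimal order in the worst case. This includes the factors $\log k$ and $\sqrt{\log k}$ (section \ref{sec:examples}).
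\end{enumerate}
Discretization estimates that are uniform in the regularization parameter are known for Tikhonov regularization \cite{wachsmuth,daniels}, see also \cite{deckelnick} for the unregularized problem. The third item is their counterpart for the Bregman method, in which the errors of all earlier steps enter the current one.

Section \ref{sec:prelim} collects the regularity assumptions and some properties of the Bregman distance. Section \ref{sec:discrete} describes the discretization and the algorithm. The upper bounds are proved in section \ref{sec:inexact}. Section \ref{sec:examples} contains the lower bounds and the application to the Poisson equation, and section \ref{sec:conclusion} concludes.

\paragraph*{Notation.}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $(\cdot,\cdot)$ for the inner products of $L^2(\Omega)$ and $Y$, and $P$ for the projection onto $\Uad$. Generic constants $c>0$ do not depend on $k$, $h$ or the tolerances. Throughout, $0<\alpha_k\le\bar\alpha$ and
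\[
\tau_k:=\frac1{\alpha_k},\qquad \gamma_k:=\sum_{i=1}^k\tau_i,\qquad\gamma_0:=0 .
\]

\section{Assumptions and preliminary results}\label{sec:prelim}

\subsection{Regularity of solutions}
The solution set of \eqref{P} is non-empty, closed and convex, so it has a unique element of minimum norm. Let $\ud$ be any solution and let $\pd:=S^*(z-S\ud)$ be the adjoint state. The optimality condition states that
\begin{equation}\label{eq:opt}
\pd(u-\ud)=-|\pd|\,|u-\ud|\quad\text{a.e. in }\Omega,\qquad\forall u\in\Uad .
\end{equation}
Rates are derived under the assumptions used in \cite{pw,poerner}.

\begin{assSC}
We have $\ud=P(S^*w)$ for some $w\in Y$.
\end{assSC}

\begin{assASC}
There are a measurable set $I\supset\{\pd=0\}$, an element $w\in Y$ with $S^*w\in L^\infty(\Omega)$, and $\kappa,c>0$ such that $\ud=P(S^*w)$ on $I$ and, with $A:=\Omega\setminus I$,
\[
|\{x\in A:\ |\pd(x)|<t\}|\le ct^\kappa\qquad\forall t>0 .
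\]
\end{assASC}

We call $A=\Omega$ the bang-bang case. There one can take $w=0$. By \cite[Lemma 4.11]{pw}, ASC implies that for some $c_A>0$
\begin{equation}\label{eq:growth}
-(\pd,u-\ud)\ge c_A\|u-\ud\|_{L^1(A)}^{1+1/\kappa}\qquad\forall u\in\Uad .
\end{equation}

\subsection{Bregman distance}
Every $\lambda\in L^2(\Omega)$ belongs to $\partial J(P\lambda)$. We may therefore regard the Bregman distance as a function of $\lambda$ alone. For $u\in\Uad$ let
\begin{equation}\label{eq:psi}
\Psi_u(\lambda):=D^\lambda(u,P\lambda)=\max_{u'\in\Uad}\Big\{(\lambda-u,u'-u)-\frac12\|u'-u\|^2\Big\}.
\end{equation}
The maximum is attained at $u'=P\lambda$, and $\Psi_{P\lambda}(\lambda)=0$. We abbreviate $\Psi:=\Psi_{\ud}$.

\begin{lemma}\label{lem:psi}
For $u\in\Uad$, $\lambda,\lambda',\xi\in L^2(\Omega)$ and $t\ge0$ we have
\begin{align}
\Psi_u(\lambda)-\Psi_u(\lambda')&\le(P\lambda-u,\lambda-\lambda'),\label{eq:convex}\\
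\|P\lambda-u\|^2&\le2\Psi_u(\lambda),\label{eq:coercive}\\
\Psi(\lambda+\xi)&\le\Psi(\lambda)+\|\xi\|\sqrt{2\Psi(\lambda)}+\|\xi\|^2\le2\Psi(\lambda)+2\|\xi\|^2,\label{eq:lip}\\
\Psi(\lambda+t\pd)&\le\Psi(\lambda).\label{eq:mono}
\end{align}
\end{lemma}
\begin{proof}
Inserting $u'=P\lambda$ in the maximum defining $\Psi_u(\lambda')$ gives \eqref{eq:convex}. Next,
\[
\Psi_u(\lambda)=(\lambda-P\lambda,P\lambda-u)+\tfrac12\|P\lambda-u\|^2,
\]
and the first term is non-negative. This is \eqref{eq:coercive}. Since $P$ is non-expansive, \eqref{eq:convex} yields $\Psi(\lambda+\xi)-\Psi(\lambda)\le(\|P\lambda-\ud\|+\|\xi\|)\|\xi\|$, and \eqref{eq:lip} follows. Finally, \eqref{eq:mono} follows from \eqref{eq:opt} and \eqref{eq:psi}.
\end{proof}

In the spirit of approximate source conditions \cite{hofmann}, we measure the regularity of $\ud$ by
\[
N_k:=\inf_{w\in Y}\Big\{\|w\|_Y^2+\sum_{i=1}^k\tau_i\Psi(\gamma_i\pd+S^*w)\Big\}.
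\]
Under ASC we also use $M_k:=1+\sum_{i=1}^k\tau_i\gamma_i^{-\kappa}$.

\begin{lemma}\label{lem:N}
\begin{enumerate}
\item[(a)] If $\ud$ is the minimum norm solution, then $N_k/\gamma_k\to0$.
\item[(b)] Under SC we have $N_k\le\|w\|_Y^2$.
\item[(c)] Under ASC we have $\Psi(t\pd+S^*w)\le ct^{-\kappa}$ for $t>0$, hence $N_k\le cM_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\nu>0$ let $u_\nu$ minimize $\|S(u-\ud)\|_Y^2+\nu\|u\|^2$ over $\Uad$. Then $u_\nu=P(S^*w_\nu)$ with $w_\nu:=\nu^{-1}S(\ud-u_\nu)$, and
\[
0\le\Psi(S^*w_\nu)=\tfrac12\|\ud\|^2-\tfrac12\|u_\nu\|^2-\nu\|w_\nu\|_Y^2 .
\]
As $\nu\to0$ we have $Su_\nu\to S\ud$, so all weak accumulation points of $u_\nu$ solve \eqref{P}. Hence $\liminf\|u_\nu\|\ge\|\ud\|$ and $\Psi(S^*w_\nu)\to0$. By \eqref{eq:mono}, $\limsup_kN_k/\gamma_k\le\Psi(S^*w_\nu)$ for every $\nu$.

(b) Here $\Psi(S^*w)=0$, and \eqref{eq:mono} applies.

(c) Let $K:=\|S^*w-\ud\|_{L^\infty}$ and $d=u'-\ud$ with $u'\in\Uad$. The integrand in \eqref{eq:psi} is $(t\pd+S^*w-\ud)d-\frac12d^2$. On $I$ it is non-positive, by \eqref{eq:opt} and the pointwise projection inequality. On $A$ it is at most $(K-t|\pd|)|d|-\frac12d^2\le\frac12(K-t|\pd|)_+^2$. Thus $\Psi(t\pd+S^*w)\le\frac12K^2|A\cap\{|\pd|<K/t\}|\le ct^{-\kappa}$.
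\end{proof}

\section{The discretized problem}\label{sec:discrete}

\subsection{The operator $S_h$}
We use the two properties of the discretization that are used in \cite[Assumption 3.1, Lemma 3.3]{poerner}. The choice $S_h=S$, $\delta=0$ is allowed.

\begin{assumption}\label{ass:Sh}
The linear operators $S_h:L^2(\Omega)\to Y$ satisfy $\|S_h\|\le C_S$ with $C_S$ independent of $h$, and
\[
\|(S-S_h)u\|_Y+\|(S^*-S_h^*)(S_hu-z)\|\le\delta\qquad\forall u\in\Uad,
\]
where $\delta=\delta(h)\to0$ as $h\to0$.
\end{assumption}

Define $p_h:=S_h^*(z-S_h\ud)$. For $2\le q\le\infty$ let $\delta_q:=\|p_h-\pd\|_{L^q(\Omega)}$. From $p_h-\pd=(S_h^*-S^*)(z-S_h\ud)+S^*(S-S_h)\ud$ we get
\begin{equation}\label{eq:delta2}
\delta_2\le(1+\|S\|)\delta .
\end{equation}

\subsection{The algorithm}
Let tolerances $\eps_k\ge0$ be given. The following method is \cite[Algorithm 2]{poerner}, with the error estimator of that paper written out.

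\begin{myalg}\label{alg}
Put $\lambda_0=0$. For $k=1,2,\dots$ find $u_k\in L^2(\Omega)$ such that
\[
(1+\tau_k)\|u_k-P\lambda_k\|\le\eps_k,\qquad\text{where}\quad\lambda_k:=\lambda_{k-1}+\tau_kS_h^*(z-S_hu_k).
\]
\end{myalg}

The equation $u_k=P\lambda_k$ is the optimality condition of the subproblem
\begin{equation}\label{eq:subh}
\min_{u\in\Uad}\ \frac12\|S_hu-z\|_Y^2+\frac{\alpha_k}2\|u\|^2-\alpha_k(\lambda_{k-1},u),
\end{equation}
which is the discrete form of \eqref{eq:sub}. In particular each step can be carried out. Any sequence that Algorithm \ref{alg} can produce is called a \emph{run}.

\section{Inexact Bregman iteration}\label{sec:inexact}
In \cite{poerner} the iterate $u_k$ is compared with the exact solution of the subproblem. We compare it with $P\lambda_k$ instead. At this point $\lambda_k$ is an exact subgradient of $J$, so the Bregman distance remains available.

\subsection{Notation and auxiliary results}
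Fix a run and put
\begin{gather*}
\hat u_k:=P\lambda_k,\qquad d_k:=\hat u_k-\ud,\\
\zeta_k:=\tau_kS_h(\hat u_k-u_k),\qquad v_k:=\sum_{i=1}^k\tau_iS_h(\ud-u_i),\qquad v_0:=0 .
\end{gather*}
The definition of the algorithm gives
\begin{gather}
\lambda_k=\gamma_kp_h+S_h^*v_k,\qquad v_k+\tau_kS_hd_k=v_{k-1}+\zeta_k,\label{eq:rec}\\
\|\zeta_k\|_Y\le C_S\eps_k,\qquad\|u_k-\hat u_k\|^2\le\min\{\alpha_k,\alpha_k^2\}\,\eps_k^2 .\label{eq:err}
\end{gather}
The tolerances will enter through
\[
E_{j,k}:=\sum_{i=j+1}^k\eps_i,\qquad E_k:=E_{0,k},\qquad T_k:=\sum_{j=1}^k\eps_j\,\frac{\eps_j+\dots+\eps_k}{\tau_j+\dots+\tau_k}.
\]
When $k$ is fixed we write $L_j:=\gamma_k-\gamma_j$, so that $T_k=\sum_j\eps_jE_{j-1,k}/L_{j-1}$. Note that
\begin{equation}\label{eq:ET}
E_{j,k}^2\le2\sum_{i=j+1}^k\eps_iE_{i-1,k},\qquad\frac{E_k^2}{\gamma_k}\le2T_k,\qquad\alpha_k\eps_k^2\le T_k .
\end{equation}

The first lemma is a perturbed form of the energy estimate of \cite{burger} and \cite[Lemma 3.8]{pw}. The errors accumulate as in the analysis of inexact proximal methods in \cite{schmidt}.

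\begin{lemma}\label{lem:energy}
Let $0\le j<k$ and $\bar v\in Y$. Suppose that $a_i,b_i\ge0$ satisfy $a_i\le\tau_i(S_hd_i,v_i-\bar v)+b_i$ for $j<i\le k$. Then
\begin{multline*}
\|v_k-\bar v\|_Y^2+\sum_{i=j+1}^k\big(2a_i+\tau_i^2\|S_hd_i\|_Y^2\big)\\
\le\bigg(\Big(\|v_j-\bar v\|_Y^2+2\sum_{i=j+1}^kb_i\Big)^{1/2}+C_SE_{j,k}\bigg)^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Put $x_i:=v_i-\bar v$. Taking squared norms in $x_i+\tau_iS_hd_i=x_{i-1}+\zeta_i$ gives
\[
\|x_i\|_Y^2+2a_i+\tau_i^2\|S_hd_i\|_Y^2\le(\|x_{i-1}\|_Y+C_S\eps_i)^2+2b_i .
\]
For $j\le i\le k$ define $\omega_i\ge\|x_i\|_Y$ by
\[
\omega_i^2:=\|x_i\|_Y^2+\sum_{l=j+1}^i\big(2a_l+\tau_l^2\|S_hd_l\|_Y^2\big)+2\sum_{l=i+1}^kb_l .
\]
Then $\omega_i^2\le\omega_{i-1}^2+2C_S\eps_i\|x_{i-1}\|_Y+C_S^2\eps_i^2\le(\omega_{i-1}+C_S\eps_i)^2$. Hence $\omega_k\le\omega_j+C_SE_{j,k}$.
\end{proof}

The second lemma passes from averages to the last term. It is a weighted form of the argument of Shamir and Zhang \cite{shamir}.

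\begin{lemma}\label{lem:last}
Let $0\le m<k$. Suppose that $f_i\in\R$ and $s_i\ge0$ satisfy
\[
\sum_{i=j+1}^k\tau_i(f_i-f_j)\le\sum_{i=j+1}^ks_i\qquad\text{for }m<j<k .
\]
Then
\[
f_k\le\frac1{L_m}\sum_{i=m+1}^k\tau_if_i+\sum_{i=m+1}^k\frac{s_i}{L_{i-1}} .
\]
\end{lemma}
\begin{proof}
Let $\bar f_j:=L_j^{-1}\sum_{i=j+1}^k\tau_if_i$. From $L_{j-1}\bar f_{j-1}=\tau_jf_j+L_j\bar f_j$ we get
\[
\bar f_j-\bar f_{j-1}=\frac{\tau_j}{L_{j-1}}(\bar f_j-f_j)\le\Big(\frac1{L_j}-\frac1{L_{j-1}}\Big)\sum_{i=j+1}^ks_i .
\]
Sum over $m<j<k$ and use $\bar f_{k-1}=f_k$. The coefficient of $s_i$ in this sum is $L_{i-1}^{-1}-L_m^{-1}$.
\end{proof}

\subsection{Convergence in the general case}
We can now prove the main result. It requires no regularity assumption. By Lemma \ref{lem:N}, $N_k$ may be replaced by a constant under SC and by $cM_k$ under ASC.

\begin{theorem}\label{thm:main}
Let $\ud$ solve \eqref{P} and let Assumption \ref{ass:Sh} hold. Then every run of Algorithm \ref{alg} satisfies, for all $k\ge1$,
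\begin{align}
\sum_{i=1}^k\frac1{\alpha_i}\|u_i-\ud\|^2&\le c\big(N_k+E_k^2+\gamma_k^3\delta^2\big),\label{eq:main_sum}\\
\|u_k-\ud\|^2&\le c\Big(\frac{N_k}{\gamma_k}+T_k+\gamma_k^2\delta^2\Big).\label{eq:main_last}
\end{align}
The constant depends only on $\|S\|$, $C_S$ and $\bar\alpha$.
\end{theorem}

\begin{proof}
We begin with the sum. Fix $w\in Y$ and let $\ell_i:=\gamma_ip_h+S_h^*w$. By \eqref{eq:convex} and \eqref{eq:rec},
\[
\Psi(\lambda_i)\le(S_hd_i,v_i-w)+\Psi(\ell_i).
\]
Lemma \ref{lem:energy} with $j=0$ and $\bar v=w$ therefore gives
\[
\sum_{i=1}^k\tau_i\Psi(\lambda_i)\le\|w\|_Y^2+2\sum_{i=1}^k\tau_i\Psi(\ell_i)+C_S^2E_k^2 .
\]
For $u\in\Uad$ we have $((S_h^*-S^*)w,u-\ud)\le2\delta\|w\|_Y$. With \eqref{eq:psi} and \eqref{eq:lip} this shows
\[
\Psi(\ell_i)\le2\Psi(\gamma_i\pd+S^*w)+2\gamma_i^2\delta_2^2+2\delta\|w\|_Y .
\]
We use $2\gamma_k\delta\|w\|_Y\le\|w\|_Y^2+\bar\alpha\gamma_k^3\delta^2$ and \eqref{eq:delta2}, and take the infimum over $w$. The result is
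\begin{equation}\label{eq:sum_psi}
\sum_{i=1}^k\tau_i\Psi(\lambda_i)\le c\big(N_k+E_k^2+\gamma_k^3\delta^2\big).
\end{equation}
By \eqref{eq:err}, $\sum_{i\le k}\tau_i\|u_i-\hat u_i\|^2\le E_k^2$. Now \eqref{eq:main_sum} follows from \eqref{eq:coercive}.

We turn to the last iterate. In contrast to the exact method, $\Psi(\lambda_i)$ need not decrease. We correct it by a drift term that accounts for $p_h\ne\pd$, and pass to running minima. Fix $k$ and define
\[
\theta:=\delta_2\sqrt{2\Psi(\lambda_k)}+\gamma_k\delta_2^2,\qquad F_i:=\Psi(\lambda_i)+\theta L_i,\qquad f_j:=\min_{j\le i\le k}F_i .
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{i=j+1}^k\tau_i(f_i-f_j)\le\frac12C_S^2E_{j,k}^2\qquad\text{for }0<j<k .
\end{equation}
Choose $l\in\{j,\dots,k\}$ with $F_l=f_j$. Then $f_i=f_j$ for $j\le i\le l$, so we may assume $l<k$. Moreover $\Psi(\lambda_l)\le F_l\le F_k=\Psi(\lambda_k)$. For $l<i\le k$ and $t:=\gamma_i-\gamma_l$, inequalities \eqref{eq:mono} and \eqref{eq:lip} thus give
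\[
\Psi(\lambda_l+tp_h)\le\Psi\big(\lambda_l+t(p_h-\pd)\big)\le\Psi(\lambda_l)+\theta t .
\]
Since $\lambda_i-(\lambda_l+tp_h)=S_h^*(v_i-v_l)$, the choice of $l$ and \eqref{eq:convex} imply
\[
0\le F_i-F_l\le\Psi(\lambda_i)-\Psi(\lambda_l+tp_h)\le(S_hd_i,v_i-v_l).
\]
We apply Lemma \ref{lem:energy} from the index $l$ on, with $\bar v=v_l$, $a_i=\tau_i(F_i-F_l)$ and $b_i=0$. It yields $\sum_{i=l+1}^k\tau_i(F_i-F_l)\le\frac12C_S^2E_{l,k}^2$. As $f_i\le F_i$ and $E_{l,k}\le E_{j,k}$, this proves \eqref{eq:claim}.

By \eqref{eq:claim} and \eqref{eq:ET}, Lemma \ref{lem:last} applies with $m=0$ and $s_i=C_S^2\eps_iE_{i-1,k}$. Hence
\[
\Psi(\lambda_k)=f_k\le\frac1{\gamma_k}\sum_{i=1}^k\tau_i\Psi(\lambda_i)+\theta\gamma_k+C_S^2T_k .
\]
Young's inequality gives $\theta\gamma_k\le\frac12\Psi(\lambda_k)+2\gamma_k^2\delta_2^2$. Together with \eqref{eq:sum_psi} and \eqref{eq:ET}, this bounds $\Psi(\lambda_k)$ by the right-hand side of \eqref{eq:main_last}. Finally, $\|u_k-\ud\|^2\le4\Psi(\lambda_k)+2T_k$ by \eqref{eq:coercive}, \eqref{eq:err} and \eqref{eq:ET}.
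\end{proof}

For $\eps_i\le1$, estimate \eqref{eq:main_sum} contains \eqref{eq:old}. Indeed, $E_k^2\le2\sum_{i\le k}i\eps_i$, the left-hand side of \eqref{eq:main_sum} is at most $c\gamma_k$, and $\min\{\gamma_k,\gamma_k^3\delta^2\}\le\gamma_k^2\delta$.

\begin{corollary}\label{cor:conv}
Let $\ud$ be the minimum norm solution and let $T_k\to0$. Then $u_k\to\ud$ in $L^2(\Omega)$ whenever $k\to\infty$ and $\gamma_k\delta\to0$. For constant $\alpha_k=\alpha$ we have
\begin{equation}\label{eq:hardy}
T_k\le2\alpha\Big(\frac{E_k^2}k+\sum_{k/2<j\le k}\eps_j^2\Big),
\end{equation}
so that $T_k\to0$ if $\sum\eps_k^2<\infty$ or if $\eps_k=o(k^{-1/2})$.
\end{corollary}
\begin{proof}
The first statement follows from \eqref{eq:main_last} and Lemma \ref{lem:N}(a). The terms of $T_k$ with $j\le k/2$ add up to at most $2\alpha E_k^2/k$. To the other terms we apply the Cauchy--Schwarz inequality and Hardy's inequality for the arithmetic means of $\eps_k,\eps_{k-1},\dots$. This gives \eqref{eq:hardy}. Under either condition the last sum tends to zero and $E_k=o(\sqrt k)$.
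\end{proof}

\begin{corollary}\label{cor:rates}
Let $\alpha_k$ be constant and let $\eps_k\le k^{-s}$ for a fixed $s>1$. Then for $k\ge2$
\[
\|u_k-\ud\|^2\le ck^2\delta^2+c\begin{cases}k^{-1}&\text{under SC, or ASC with }\kappa>1,\\ k^{-1}\log k&\text{under ASC with }\kappa=1,\\ k^{-\kappa}&\text{under ASC with }\kappa<1.\end{cases}
\]
In the first case, stopping at $k\sim\delta^{-2/3}$ gives $\|u_k-\ud\|\le c\delta^{1/3}$.
\end{corollary}
\begin{proof}
By \eqref{eq:hardy} we have $T_k\le c/k$. Insert this and Lemma \ref{lem:N} into \eqref{eq:main_last}.
\end{proof}

\subsection{Convergence for bang-bang solutions}\label{sec:bb}
If $\pd\neq0$ almost everywhere, the perturbation $p_h-\pd$ can be absorbed by the growth of the objective. Define
\begin{gather*}
\Delta:=\max_{u\in\Uad}\big(p_h-\tfrac12\pd,u-\ud\big)\ge0,\qquad H_h(u):=\tfrac12\|S_hu-z\|_Y^2,\\
g_i:=\Delta-(p_h,d_i),\qquad G_i:=H_h(\hat u_i)-H_h(\ud)+\Delta=g_i+\tfrac12\|S_hd_i\|_Y^2 .
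\end{gather*}
By the definition of $\Delta$ and \eqref{eq:opt},
\begin{equation}\label{eq:g}
G_i\ge g_i\ge-\tfrac12(\pd,d_i)\ge0 .
\end{equation}
We also need
\[
W_k:=\sum_{i=1}^k\tau_i\Psi\big(\tfrac14\gamma_i\pd\big)+E_k^2+\gamma_k^2\Delta,\qquad Q_k:=\frac1{\gamma_k}\sum_{i=1}^k\frac{\gamma_i\alpha_i\eps_i^2}{\gamma_k-\gamma_{i-1}} .
\]

\begin{lemma}\label{lem:bb}
Every run satisfies $\|v_k\|_Y^2\le cW_k$ and $G_k\le c(\gamma_k^{-2}W_k+Q_k)$.
\end{lemma}
\begin{proof}
From \eqref{eq:psi} we get $\Psi(\frac12\gamma_ip_h)\le\Psi(\frac14\gamma_i\pd)+\frac12\gamma_i\Delta$. Hence \eqref{eq:convex} with $\lambda'=\frac12\gamma_ip_h$ gives
\[
\Psi(\lambda_i)+\tfrac12\gamma_ig_i\le(S_hd_i,v_i)+\Psi\big(\tfrac14\gamma_i\pd\big)+\gamma_i\Delta .
\]
We multiply by $\tau_i$ and apply Lemma \ref{lem:energy} with $j=0$ and $\bar v=0$. Since $\tau_i\le\gamma_i$, we obtain
\begin{equation}\label{eq:W}
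\|v_k\|_Y^2+\sum_{i=1}^k\tau_i\Psi(\lambda_i)+\sum_{i=1}^k\tau_i^2G_i\le cW_k .
\end{equation}
This contains the first assertion.

Now let $u\in\Uad$ and $s_i:=\frac12C_S^2\alpha_i\eps_i^2$. By \eqref{eq:convex} and Young's inequality,
\begin{equation}\label{eq:three}
\begin{split}
\Psi_u&(\lambda_i)-\Psi_u(\lambda_{i-1})\le\big(S_h(\hat u_i-u),\tau_i(z-S_h\hat u_i)+\zeta_i\big)\\
&=\tau_i\big(H_h(u)-H_h(\hat u_i)\big)-\frac{\tau_i}2\|S_h(\hat u_i-u)\|_Y^2+(S_h(\hat u_i-u),\zeta_i)\\
&\le\tau_i\big(H_h(u)-H_h(\hat u_i)\big)+s_i .
\end{split}
\end{equation}
For $u=\ud$ this reads $\tau_iG_i\le\Psi(\lambda_{i-1})-\Psi(\lambda_i)+\tau_i\Delta+s_i$. We multiply by $\gamma_{i-1}$, sum by parts, and add $\sum\tau_i^2G_i$. With \eqref{eq:W} we arrive at
\begin{equation}\label{eq:weighted}
\sum_{i=1}^k\gamma_i\tau_iG_i\le cW_k+\sum_{i=1}^k\gamma_is_i .
\end{equation}
Next we take $u=\hat u_j$ in \eqref{eq:three} and sum over $j<i\le k$. Because $\Psi_{\hat u_j}(\lambda_j)=0$, we get $\sum_{i=j+1}^k\tau_i(G_i-G_j)\le\sum_{i=j+1}^ks_i$. Let $m\ge0$ be the largest index with $\gamma_m\le\gamma_k/2$. Then $L_m\ge\gamma_k/2$, and $\gamma_i>\gamma_k/2$ for $i>m$. Lemma \ref{lem:last} gives
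\[
G_k\le\frac4{\gamma_k^2}\sum_{i=1}^k\gamma_i\tau_iG_i+\frac2{\gamma_k}\sum_{i=1}^k\frac{\gamma_is_i}{L_{i-1}} .
\]
The second assertion follows from \eqref{eq:weighted} and $L_{i-1}\le\gamma_k$.
\end{proof}

We state the rates for $\hat u_k$, which is computed in the stopping test of step $k$. They carry over to $u_k$, since
\begin{equation}\label{eq:transfer}
\|u_k-\ud\|^2\le c\|\hat u_k-\ud\|_{L^1(\Omega)}+2\alpha_k^2\eps_k^2 .
\end{equation}

\begin{theorem}\label{thm:bb}
Let Assumption \ref{ass:Sh} hold and consider any run of Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] If $\pd\ne0$ a.e.\ and $\alpha_k\eps_k\to0$, then $u_k\to\ud$ in $L^2(\Omega)$ as $k\to\infty$ and $h\to0$, without any coupling of $k$ and $h$.
\item[(b)] Let ASC hold with $A=\Omega$. Let $2\le q\le\infty$ and $1/\kappa_q:=1/\kappa+1/q$. Then for all $k$ and $h$
\[
\|\hat u_k-\ud\|_{L^1(\Omega)}\le c\Big(\frac{M_k+E_k^2}{\gamma_k^2}+Q_k\Big)^{\frac\kappa{\kappa+1}}+c\,\delta_q^{\kappa_q}.
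\]
\item[(c)] If, in addition to the hypotheses of (b), $\kappa\ge1$ and $\|S_h^*y\|_{L^\infty}\le c\|y\|_Y$ for all $y$ and $h$, then
\[
\|\hat u_k-\ud\|_{L^1(\Omega)}\le c\Big(\frac{\sqrt{M_k}+E_k}{\gamma_k}+\delta_\infty\Big)^\kappa .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The projection inequality gives $(\lambda_k-\ud,d_k)\ge0$. By \eqref{eq:opt} and \eqref{eq:rec} this means
\begin{equation}\label{eq:proj}
\int_\Omega|\pd|\,|d_k|\,dx\le\Big(p_h-\pd+\frac{S_h^*v_k-\ud}{\gamma_k},\,d_k\Big).
\end{equation}

(a) We have $\Psi(t\pd)\le\Psi(0)$ and $\Delta\le c\delta$. Furthermore $E_k/\gamma_k=\gamma_k^{-1}\sum_{i\le k}\tau_i(\alpha_i\eps_i)\to0$. Hence $W_k/\gamma_k^2\to0$, and by Lemma \ref{lem:bb} the right-hand side of \eqref{eq:proj} tends to zero. So $d_k\to0$ in measure. Since $d_k$ is bounded in $L^\infty(\Omega)$, the claim follows from \eqref{eq:transfer}.

(b) Let $u\in\Uad$ and $t:=\|u-\ud\|_{L^1}$. H\"older's inequality and \eqref{eq:growth} give
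\[
\big(p_h-\tfrac12\pd,u-\ud\big)\le c\,\delta_qt^{1-1/q}-\tfrac12c_At^{1+1/\kappa}.
\]
The right-hand side is positive only if $t\le c\delta_q^{\kappa_q}$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le c\,\delta_q^{\kappa_q(1+1/\kappa)} .
\end{equation}
Lemma \ref{lem:N}(c) with $w=0$ shows $W_k\le cM_k+E_k^2+\gamma_k^2\Delta$. By \eqref{eq:growth} and \eqref{eq:g} we have $c_A\|d_k\|_{L^1}^{1+1/\kappa}\le2G_k$. Lemma \ref{lem:bb} now gives the estimate.

(c) The left-hand side is bounded, so we may assume $\delta_\infty\le1$. From \eqref{eq:growth}, \eqref{eq:proj} and Lemma \ref{lem:bb} we obtain
\[
c_A\|d_k\|_{L^1}^{1/\kappa}\le\delta_\infty+c\,\frac{1+\sqrt{W_k}}{\gamma_k}\le\delta_\infty+c\,\frac{\sqrt{M_k}+E_k}{\gamma_k}+c\sqrt\Delta .
\]
By \eqref{eq:Delta} with $q=\infty$ we have $\sqrt\Delta\le c\delta_\infty^{(\kappa+1)/2}\le c\delta_\infty$.
\end{proof}

For the exact iteration, a bound of the order in (b) for the best of the first $k$ iterates is contained in the analysis of \cite[Lemma 3.8, Theorem 4.13]{pw}.

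\begin{corollary}\label{cor:bb}
Let ASC hold with $A=\Omega$. Let $\alpha_k$ be constant and let $\eps_k\le k^{-s}$ for a fixed $s>1$. Then for all $k\ge2$ and all $h$
\[
\|u_k-\ud\|^2\le c\,\delta_q^{\kappa_q}+c\begin{cases}k^{-\kappa}&\text{if }\kappa<1,\\ k^{-1}\sqrt{\log k}&\text{if }\kappa=1,\\ k^{-2\kappa/(\kappa+1)}&\text{if }\kappa>1.\end{cases}
\]
If $\kappa>1$ and Theorem \ref{thm:bb}(c) applies, then $\|u_k-\ud\|^2\le c(k^{-\kappa}+\delta_\infty^\kappa+\eps_k^2)$.
\end{corollary}
\begin{proof}
The numbers $E_k$ are bounded. Splitting the sum in $Q_k$ at $i=k/2$ gives $Q_k\le ck^{-2}+ck^{-2s}\log k\le ck^{-2}$. Now use Theorem \ref{thm:bb} and \eqref{eq:transfer}.
\end{proof}

\section{Examples}\label{sec:examples}
We first prove lower bounds for each of the three sources of error. In these examples $u_a=-1$ and $u_b=1$, and all iterates are feasible. We write
\[
\lambda_k=S_h^*\mu_k,\qquad\mu_k:=\sum_{i=1}^k\tau_i(z-S_hu_i).
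\]
Components of a vector $y$ are denoted by $y(n)$, and $e_0:=(1,0,0,\dots)\in\ell^2(\N_0)$.

\subsection{Sharpness with respect to the tolerances}
The next theorem holds for arbitrary sequences $\alpha_k\le\bar\alpha$ and $\eps_k\le1$. Together with Corollary \ref{cor:conv} it shows that $T_k\to0$ is necessary and sufficient for convergence on all problems.

\begin{theorem}\label{thm:low_eps}
There are a problem \eqref{P} whose minimum norm solution satisfies SC and a constant $c>0$, both depending only on $\bar\alpha$, such that the following holds for $S_h=S$ and all tolerances $\eps_k\le1$.
\begin{enumerate}
\item[(a)] For every $k$ there is a run with $\|u_k-\ud\|^2\ge c\min\{1,T_k\}$.
\item[(b)] If $T_k\not\to0$, then there is a run that does not converge to $\ud$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Omega_1=(0,1)$, $\Omega_2=(1,2)$, $\Omega=\Omega_1\cup\Omega_2$ and $Y=\ell^2(\N_0)$. Let $r_n$, $n\ge1$, be the $1$-periodic Rademacher functions, and put $\sigma_n^2:=\bar\alpha2^{-n}$. We define $S$ by
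\[
S^*y:=\chi_{\Omega_1}\sum_{n\ge1}\sigma_ny(n)r_n+\chi_{\Omega_2}\Big(y(0)+\sum_{n\ge1}y(n)r_n\Big)
\]
and set $z:=(1+\bar\alpha)e_0$. Then $\ud=\chi_{\Omega_2}=S^*e_0$ is the minimum norm solution, with $\pd=\bar\alpha\chi_{\Omega_2}$.

Let $\eta_i:=\eps_i/(1+\tau_i)$, and let $n_1,n_2,\dots\ge1$ be arbitrary integers. Define $u_i$ as the solution of \eqref{eq:subh} under the additional constraint
\[
u=1-\tfrac12\eta_i(1+r_{n_i})\quad\text{on }\Omega_2 .
\]
Then $u_i=P\lambda_i$ on $\Omega_1$. We check that this is a run. On $\Omega_1$ write $\lambda_i=X+ar_n$ with $a=\sigma_n\mu_i(n)$. Since $X$ is independent of $r_n$,
\[
\int_{\Omega_1}u_ir_n\,dx=\frac12\int_{\Omega_1}\big(P(X+a)-P(X-a)\big)\,dx=\vartheta_{i,n}\,a\quad\text{with }\vartheta_{i,n}\in[0,1].
\]
Consequently $\mu_i(0)=\mu_{i-1}(0)+\tau_i\bar\alpha+\frac12\tau_i\eta_i$, and for $n\ge1$
\begin{equation}\label{eq:modes}
(1+\vartheta_{i,n}\tau_i\sigma_n^2)\,\mu_i(n)=\mu_{i-1}(n)+\begin{cases}\frac12\tau_i\eta_i&\text{if }n=n_i,\\0&\text{otherwise.}\end{cases}
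\end{equation}
Thus $\mu_i(n)\ge0$ and $\mu_i(0)-\sum_{n\ge1}\mu_i(n)\ge\bar\alpha\gamma_i\ge1$. Hence $P\lambda_i=1$ on $\Omega_2$ and $\|u_i-P\lambda_i\|\le\eta_i$, as required.

Now fix $0\le m<k$ and let $n_1,\dots,n_m$ be given. For $m<i\le k$ we have $\bar\alpha L_{i-1}\ge1$, so we can choose $n_i\ge1$ with
\[
\tfrac12\le\sigma_{n_i}^2L_{i-1}<1 .
\]
These indices are non-increasing in $i$. Let $b_n$ be the sum of all $\eps_i$ with $m<i\le k$ and $n_i=n$. We have $\prod_{l=i}^k(1+\tau_l\sigma_{n_i}^2)\le\exp(1)$ and $\tau_i\eta_i\ge\eps_i/(1+\bar\alpha)$. So \eqref{eq:modes} gives $b_n\le c\mu_k(n)$. With Young's convolution inequality we find
\begin{align*}
T_{m,k}:=\sum_{j=m+1}^k\frac{\eps_jE_{j-1,k}}{L_{j-1}}&\le2\sum_{l\le n}\sigma_n^2b_nb_l=2\sum_{l\le n}2^{-\frac{n-l}2}(\sigma_nb_n)(\sigma_lb_l)\\
&\le c\sum_n\sigma_n^2b_n^2\le c\|\lambda_k\|_{L^2(\Omega_1)}^2 .
\end{align*}
On $\Omega_1$ the function $\lambda_k$ is a Rademacher sum, so $\|\lambda_k\|_{L^4(\Omega_1)}^4\le3\|\lambda_k\|_{L^2(\Omega_1)}^4$. By the Paley--Zygmund inequality, $\lambda_k^2\ge\frac12\|\lambda_k\|_{L^2(\Omega_1)}^2$ on a subset of $\Omega_1$ of measure at least $1/12$. Therefore
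\begin{equation}\label{eq:burst}
\|u_k-\ud\|^2\ge c\min\{1,T_{m,k}\}.
\end{equation}
For $m=0$ this is (a).

For (b) we note that $E_{m,k}^2\le2L_mT_{m,k}$ by \eqref{eq:ET}. Hence
\[
T_k\le T_{m,k}+\frac{E_m(E_m+E_{m,k})}{L_m}\le2T_{m,k}+\frac{2E_m^2}{\gamma_k-\gamma_m}.
\]
If $\limsup T_k>2t>0$, then for every $m$ there is $k>m$ with $T_{m,k}\ge t$. We repeat the choice of the $n_i$ on consecutive intervals $(m,k]$ of this kind. By \eqref{eq:burst}, the resulting run has $\|u_k-\ud\|^2\ge c\min\{1,t\}$ infinitely often.
\end{proof}

\subsection{Sharpness with respect to the discretization}
Here we take $\eps_k=0$.

\begin{theorem}\label{thm:low_h}
\begin{enumerate}
\item[(a)] For $\sigma,b\in(0,1]$ there are a problem satisfying SC with $\|S\|\le1$ and $\|w\|_Y^2=2$, and an operator $S_h$ with $\|S_h\|\le2$ and $\delta=6b$, such that for all $k$
\[
\|u_k-\ud\|^2\ge\sigma^2\exp(-2\sigma^2\gamma_k)+\min\{1,b^2\gamma_k^2\}.
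\]
\item[(b)] For $\kappa>0$ there is a problem satisfying ASC with $A=\Omega$, and for $b\in(0,1)$ there is an operator $S_h$ with $\|S_h^*y\|_{L^\infty}\le\|y\|_Y$ and $\delta_q\le2b^{1/\kappa_q}$, such that for all $k$
\[
\|u_k-\ud\|^2\ge\max\Big\{b,\ \tfrac14\min\{1,(6\gamma_k)^{-\kappa}\}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Omega=(0,3)$, $\chi_j:=\chi_{(j-1,j)}$, $Y=\R^2$, $z=(3,\sigma^2)$ and
\[
Su:=\big((u,\chi_1),\sigma(u,\chi_2)\big),\qquad S_hu:=Su+\big(b(u,\chi_3),0\big).
\]
Then $\ud=\chi_1+\sigma\chi_2=S^*(1,1)$ is a solution. For $u\in\Uad$ the first component of $z-S_hu$ lies in $[1,5]$. So $\delta=6b$ is admissible, and $\mu_k(1)\ge\gamma_k$. On $(2,3)$ we get $u_k\ge\min\{1,b\gamma_k\}$. The second component decouples and satisfies $1-\mu_k(2)=\prod_{i\le k}(1+\tau_i\sigma^2)^{-1}$. Hence $\ud-u_k\ge\sigma\exp(-\sigma^2\gamma_k)$ on $(1,2)$.

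(b) Let $\Omega=(0,1)$, $Y=\R$, $p(x)=x^{1/\kappa}$ and
\[
Su:=(p,u),\qquad S_hu:=(p\chi_{(b,1)},u),\qquad z:=1+(p,1).
\]
Then $\ud=1$, $\pd=p$ and $p_h=(1+\int_0^bp\,dx)\,p\chi_{(b,1)}$. Thus $\delta_q\le b^{1/\kappa+1/q}+b^{1/\kappa+1}\le2b^{1/\kappa_q}$. We have $u_k=0$ on $(0,b)$. Since $\mu_k\le3\gamma_k$, we also have $u_k\le\frac12$ wherever $p\le1/(6\gamma_k)$.
\end{proof}

Taking $\sigma^2=1/\gamma_k\le1$ in (a) shows that the terms $\gamma_k^{-1}$ and $\gamma_k^2\delta^2$ in \eqref{eq:main_last} are both attained under SC. Taking $\sigma=b^{1/3}$ gives $\|u_k-\ud\|\ge c\delta^{1/3}$ for every $k$, so no stopping rule can improve the order in Corollary \ref{cor:rates}. Part (b) shows that the terms $k^{-\kappa}$ and $\delta_q^{\kappa_q}$ in Corollaries \ref{cor:rates} and \ref{cor:bb} are optimal.

\subsection{Sharpness with respect to the regularization}
It remains to treat the two logarithms and the exponent $2\kappa/(\kappa+1)$. They are already needed for the exact method.

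\begin{theorem}\label{thm:low_reg}
Let $\alpha_k=1$, $\eps_k=0$ and $S_h=S$.
\begin{enumerate}
\item[(a)] There is a problem satisfying ASC with $\kappa=1$ such that $\|u_k-\ud\|^2\ge ck^{-1}\log k$ for infinitely many $k$.
\item[(b)] There is a problem satisfying ASC with $\kappa=1$ and $A=\Omega$ such that $\|u_k-\ud\|^2\ge ck^{-1}\sqrt{\log k}$ for infinitely many $k$.
\item[(c)] Let $\kappa>1$. For every $k$ there is a problem satisfying ASC with $A=\Omega$ such that $\|u_k-\ud\|^2\ge ck^{-2\kappa/(\kappa+1)}$. Here $|\Omega|$, $\|S\|$, $\|z\|_Y$ and the constant in ASC are bounded independently of $k$.
\end{enumerate}
In (a) and (b) the operator $S^*$ is bounded from $Y$ to $L^\infty(\Omega)$.
\end{theorem}
\begin{proof}
The idea is that each level $2^{-n}$ of $\pd$ leaves a contribution of order one in its own component of $\mu_k$. Many such components then act together on a small set.

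All three problems consist of blocks indexed by $m$. A block is given by a set $\mathcal N_m\subset\{3,4,\dots\}$ with $\nu_m<\infty$ elements, an integer $k_m\ge\max_{n\in\mathcal N_m}2^{n-3}$, and numbers $a_m>0$ and $\rho_m\ge0$. The sets $\mathcal N_m$ are disjoint. Let $\Omega$ be the union of adjacent disjoint intervals $A_n$, $n\in\bigcup_m\mathcal N_m$, and $B_m$, with lengths
\[
|A_n|=2^{-n},\qquad|B_m|=\beta_m:=\frac1{128\,a_mk_m}.
\]
Let $p:=2^{-n}$ on $A_n$ and $p:=\rho_m$ on $B_m$. With $Y=\ell^2(\N_0)$ we define
\[
S^*y:=y(0)\,p+\sum_m\sum_{n\in\mathcal N_m}y(n)\,(\chi_{A_n}-a_m\chi_{B_m}),
\]
and we set $\ud:=\chi_{\{p>0\}}$ and $z:=S\ud+e_0$. The parameters chosen below satisfy $|\Omega|\le\frac12$, $\rho_m\le1$ and $a_m^2\nu_m\beta_m\le1$. Hence $\|S\|\le3$. Moreover $\pd=p$, so $\ud$ is a solution.

We have $\mu_i(0)-\mu_{i-1}(0)=1+(p,\ud-u_i)\le2$. For $n\in\mathcal N_m$ and $i\le k_m$ let $s_i:=\sum_{l\le i}\int_{A_n}(1-u_l)\,dx$. This sequence is non-decreasing, and
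\[
|\mu_i(n)-s_i|\le2a_m\beta_m\,i\le\tfrac1{64}.
\]
For $i\le2^{n-3}$ we have $s_i\le\frac14$ and $2^{-n}\mu_i(0)\le\frac14$, so $u_i\le\frac34$ on $A_n$. Therefore $s_{k_m}\ge\frac1{32}$ and $\mu_{k_m}(n)\ge\frac1{64}$. We conclude that
\begin{equation}\label{eq:block}
\lambda_{k_m}\le2k_m\rho_m-\frac{a_m\nu_m}{64}\quad\text{on }B_m .
\end{equation}

(a) For $m\ge1$ let $\mathcal N_m=\{2^m+1,\dots,2^{m+1}\}$, so that $\nu_m=2^m$. Take $k_m=4^{\nu_m}$, $a_m=1/\nu_m$ and $\rho_m=0$. Then $|\{0<p<t\}|\le2t$, so ASC holds with $\kappa=1$, $I=\bigcup B_m$ and $w=0$. By \eqref{eq:block} we have $u_{k_m}\le-\frac1{64}$ on $B_m$, where $\ud=0$. Hence $\|u_{k_m}-\ud\|^2\ge64^{-2}\beta_m=ck_m^{-1}\log k_m$.

(b) Keep $\mathcal N_m$ and $k_m$, and take $a_m=\nu_m^{-1/2}$ and $\rho_m=\beta_m=\sqrt{\nu_m}/(128k_m)$. Since $\beta_{m+1}\le\beta_m/2$, we have $|\{p<t\}|\le4t$. By \eqref{eq:block} we have $u_{k_m}\le0$ on $B_m$, where now $\ud=1$. Hence $\|u_{k_m}-\ud\|^2\ge\beta_m=ck_m^{-1}\sqrt{\log k_m}$. In both (a) and (b) we have $a_m\sqrt{\nu_m}\le1$, which gives $\|S^*y\|_{L^\infty}\le2\|y\|_Y$.

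(c) Use a single block with $\mathcal N_1=\{3\}$, $k_1=k$, $a_1=k^{(\kappa-1)/(\kappa+1)}$ and $\rho_1=a_1/(128k)$. Then
\[
\beta_1=\tfrac1{128}k^{-2\kappa/(\kappa+1)}=128^{\kappa-1}\rho_1^\kappa,
\]
so $|\{p<t\}|\le(8^{\kappa-1}+128^{\kappa-1})t^\kappa$. Again \eqref{eq:block} gives $u_k\le0$ on $B_1$, and $\|u_k-\ud\|^2\ge\beta_1$.
\end{proof}

\subsection{The Poisson equation}\label{sec:poisson}
Let $\Omega\subset\R^2$ be a convex polygon and $Y=L^2(\Omega)$. Let $Su\in H_0^1(\Omega)$ be the weak solution of $-\Delta y=u$, and let $S_hu$ be its Galerkin approximation by linear finite elements on quasi-uniform meshes of size $h\le\frac12$. Both operators are self-adjoint, and
\[
\|(S-S_h)f\|\le ch^2\|f\|,\qquad\|(S-S_h)f\|_{L^\infty}\le ch\|f\|,
\]
see \cite[Lemma 5.1]{poerner}. So Assumption \ref{ass:Sh} holds with $\delta=ch^2$, and $S_h$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ uniformly in $h$. The Ritz projection $R_h$ satisfies $\|p-R_hp\|_{L^\infty}\le ch^2|\log h|\,\|p\|_{W^{2,\infty}}$ for $p\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$, see \cite{schatz}.

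\begin{corollary}\label{cor:poisson}
Let $\pd\in W^{2,\infty}(\Omega)$ and let ASC hold with $A=\Omega$ and $\kappa\le1$. Let $\alpha_k$ be constant and let $\eps_k\le k^{-s}$ for a fixed $s>1$. Then for all $k\ge2$ and all $h$
\[
\|u_k-\ud\|^2\le c\begin{cases}k^{-\kappa}+(h^2|\log h|)^\kappa&\text{if }\kappa<1,\\ k^{-1}\sqrt{\log k}+h^2|\log h|&\text{if }\kappa=1.\end{cases}
\]
\end{corollary}
\begin{proof}
We have $p_h-\pd=(R_h\pd-\pd)+S_h(S-S_h)\ud$, so $\delta_\infty\le ch^2|\log h|$. Apply Corollary \ref{cor:bb} with $q=\infty$.
\end{proof}

The computations in \cite[Section 5]{poerner} use $\eps_k=k^{-3/2}$ and an adjoint state proportional to $\sin(2\pi x_1)\sin(2\pi x_2)$ on the unit square. The measure of $\{|\pd|<t\}$ is then of order $t|\log t|$ as $t\to0$, so Corollary \ref{cor:poisson} applies with every $\kappa<1$. For the same data, \eqref{eq:old} bounds the squared error of the best iterate by $c(k^{-1/2}+kh^2)$.

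\section{Conclusion}\label{sec:conclusion}
We have determined the worst-case order of the last-iterate error of the inexact Bregman method with respect to the regularization, the tolerances and the discretization. The method tolerates non-summable errors, and for bang-bang solutions it needs no stopping rule.

Two questions remain open. We do not know whether the tolerance term $Q_k$ in Theorem \ref{thm:bb}(b) is of optimal order. Also, the operator in Theorem \ref{thm:low_eps} is not compact, so a condition weaker than $T_k\to0$ may suffice for convergence when $S$ is compact.

\end{document}
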